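\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{\bf Remark}
\newtheorem*{sketch}{\bf Proof sketch}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cosupp}{\bar{\mathcal{S}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sample Complexity of $\ell_1$-Analysis Minimization:\\ Two-Sided Bounds from a Contraction Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number $\delta$ of Gaussian measurements at which $\ell_1$-analysis minimization begins to recover a fixed signal $x\in\R^n$. The analysis operator $\Omega$ is arbitrary, and we assume only $\Omega x\ne0$. Total variation (TV) minimization on a weighted graph is a special case. Earlier explicit bounds can underestimate the saving $n-\delta$ by a factor of order $n$. We define a number $D$ by fitting a subspace to the rows of $\Omega$, and prove
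\[
0.42\,D\le n-\delta\le 1+LD .
\]
The factor $L$ depends only on the ratio $\beta$ between the norms of the central and the shortest subgradient at $x$. It equals $1$ when $\beta=1$ and is at most $4\pi\log(2\beta)$. This logarithm cannot be removed, and $0.42$ cannot be raised above $1/2$. For recovery with a fixed margin, the dependence on $\beta$ disappears, at the price of halving the margin in the converse. We also prove $\sigma/L-1\le\delta\le\frac4\pi\sigma\log(n/\sigma)+3\sigma$, where $\sigma$ is the value of a second-order cone program and the constant $4/\pi$ is optimal. The main tool is that a linear contraction cannot decrease the mean squared distance from a standard Gaussian vector to an origin-symmetric compact convex set.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing recovers a structured vector $x\in\R^n$ from $m<n$ linear measurements $y=Ax$. In the analysis model, the structure is the sparsity of $\Omega x$ for a given $\Omega\in\R^{p\times n}$, and one solves
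\begin{equation}\label{eq.P}
\mathsf P_\Omega:\qquad \min_{z\in\R^n}\|\Omega z\|_1\quad\text{s.t.}\quad Az=y .
\end{equation}
When $\Omega$ takes differences along the edges of a graph, this is TV minimization. For a standard Gaussian matrix $A$, the program passes from failure to success as $m$ crosses a number $\delta=\delta(\Omega,x)$ \cite{almt}. This number is the expected value of a random optimization problem, and a central question is how to read it off from $\Omega$ and $x$.

For the one-dimensional difference operator and a signal with $s$ jumps, Daei, Haddadi and Amini \cite{dha} proved
\begin{equation}\label{eq.dha}
n-\delta\ \ge\ \frac{3(n-1-s)^2}{\pi(2n+s-4)} .
\end{equation}
We call $n-\delta$ the \emph{saving}. Their proof builds a subgradient from the signs of $\Omega g$, with $g$ Gaussian, and evaluates it by the arcsine law. The construction makes sense for every operator, but it can miss almost all of the saving. For a signal with one jump on a star graph, it certifies a saving below $4$, although $\delta=O(\log n)$.

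We show that the construction can be repaired. One may apply any linear contraction to the rows of $\Omega$ that annihilate $x$ before taking signs, and the bound remains valid for the original problem. With the right contraction and the right center, the bound captures the saving up to an additive $1$ and a factor $O(\log2\beta)$. Here $\beta\ge1$ measures the tilt of the subdifferential at $x$. The size, redundancy and conditioning of $\Omega$ have no other effect on this factor. The proof gives a geometric formula for the saving. The same tool gives a bound of order $\sigma\log(en/\sigma)$ on $\delta$ for every operator, in terms of an effective sparsity $\sigma$.

\subsection{Related Works}
For one-dimensional TV, Cai and Xu \cite{cx} showed that the worst-case sample complexity is $\sqrt{sn}$ up to a logarithm. Zhang et al.\ \cite{zxcl} identified the transition with a denoising risk. A signal-dependent lower bound appears in \cite{dha2}, and Genzel, M\"arz and Seidel \cite{gms} obtained $O(s\log^2n)$ for well-separated jumps. These works use the structure of the path.

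For frames, Kabanava and Rauhut \cite{kr} gave bounds that involve the ratio of the frame bounds. Other estimates based on condition numbers are in \cite{alw}. For general operators, Kabanava, Rauhut and Zhang \cite{krz} bounded the saving from below, following Foygel and Mackey \cite{fm}. The closest work to ours is that of Genzel, Kutyniok and M\"arz \cite{gkm}. They clip the entries of $\Omega g$ and obtain a bound in terms of the Gram matrix of $\Omega$. We use their clipping idea. The bounds of \cite{krz,gkm} are one-sided, and they also certify a saving of at most $4$ on the star graph.

Our contraction is a constrained version of Lewis's change of basis for subspaces of $L_1$ \cite{lewis}. The contraction principle (Lemma \ref{lem.contract}) is an analogue, for mean squared distance, of Anderson's comparison of Gaussian measures \cite{anderson}. Its ingredients, Gaussian integration by parts and the Poincar\'e inequality, have been applied to convex projections before \cite{gnp}. We are not aware of an earlier statement of the principle itself.

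\subsection{Outline of the paper}
Section \ref{sec.geometry} recalls the convex geometry we need. Section \ref{sec.main} states the results. Section \ref{sec.examples} compares them with earlier bounds and examines their sharpness, and Section \ref{sec.conclusion} concludes. The proofs are in the Appendix.

\subsection{Notation}
The rows of $\Omega$ are $\omega_1,\dots,\omega_p$, viewed as column vectors. The support of $\Omega x$ is $\mathcal S$, and its complement is $\cosupp$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $P_\K$ for the projection onto a closed convex set $\K$. A \emph{contraction} is an $n\times n$ matrix of operator norm at most $1$. The vector $g\in\R^n$ is standard Gaussian, and $\varphi,\Phi$ are the standard normal density and distribution function. Logarithms are natural, $\clip_\tau$ is the projection of $\R$ onto $[-\tau,\tau]$, and
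\[
\kappa=\sqrt{2/\pi},\qquad
\chi(\tau)=\E(|g_1|-\tau)_+^2=2\big[(1+\tau^2)\Phi(-\tau)-\tau\varphi(\tau)\big].
\]

\section{Convex Geometry}\label{sec.geometry}
\subsection{Descent Cones}
Let $f(z)=\|\Omega z\|_1$, and assume throughout that $\Omega x\neq0$. The subdifferential $\partial f(x)$ consists of the vectors
\[
b_\mu=\sum_{i\in\mathcal S}\sgn\langle\omega_i,x\rangle\,\omega_i+\sum_{i\in\cosupp}\mu_i\omega_i,
\qquad \mu\in[-1,1]^{\cosupp}.
\]
Its center is $b_0$. Every $b_\mu$ satisfies $\langle x,b_\mu\rangle=f(x)>0$, so none is zero. The descent cone of $f$ at $x$ is the set of $h$ such that $f(x+\varepsilon h)\le f(x)$ for some $\varepsilon>0$. It is polyhedral, and its polar is $\bigcup_{t\ge0}t\,\partial f(x)$. The signal $x$ is the unique solution of $\mathsf P_\Omega$ exactly when $\ker A$ meets the descent cone only at $0$.

\subsection{Statistical Dimension}
The statistical dimension of the descent cone is
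\[
\delta=\E\dist^2\Big(g,\ \bigcup_{t\ge0}t\,\partial f(x)\Big).
\]
By \cite[Theorem 7.1]{almt}, the probability of failure when $m\ge\delta+u$, and the probability of success when $m\le\delta-u$, are both at most
\[
4\exp\Big(-\frac{u^2/8}{\min\{\delta,n-\delta\}+u}\Big),\qquad u>0 .
\]
For a compact convex set $\K\subset\R^n$, put
\[
G(\K)=n-\E\dist^2(g,\K)=\E\max_{z\in\K}\big\{2\langle g,z\rangle-\|z\|^2\big\}.
\]
Then $n-\delta\ge G(t\,\partial f(x))$ for every $t\ge0$.

\section{Main results}\label{sec.main}
Define the \emph{tilt} $\beta\ge1$ and the factor $L\ge1$ by
\[
\beta=\frac{\|b_0\|}{\min_\mu\|b_\mu\|},\qquad L=\min\{\beta^2,\ 4\pi\log(2\beta)\}.
\]
If $\alpha$ is the angle between $b_0$ and the span of $\{\omega_i\}_{i\in\cosupp}$, then $\beta\le1/\sin\alpha$, however badly conditioned these rows are. Next, define
\begin{equation}\label{eq.D}
D(\mu)=\min_{E}\bigg\{\dim E+\frac{2}{\pi\|b_\mu\|^2}\Big(\sum_{i\in\cosupp}(1-|\mu_i|)\dist(\omega_i,E)\Big)^2\bigg\},
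\qquad D=\max_\mu D(\mu),
\end{equation}
where $E$ ranges over the linear subspaces of $\R^n$. If $\beta=1$, then $D=D(0)$.

\begin{thm}\label{thm.saving}
For every $\Omega\in\R^{p\times n}$ and every $x$ with $\Omega x\ne0$,
\[
0.42\,D\ \le\ n-\delta\ \le\ 1+LD .
\]
\end{thm}

\begin{sketch}
Around $b_\mu$, the subdifferential contains a symmetric sum of segments. Contracting this set can only decrease $G$. A determinant optimization gives a contraction after which clipping performs at least as well as it does on a cube of a certain dimension $d$. The directions that are contracted span a subspace that witnesses $D(\mu)\le d$. For the converse, we keep only the constant and linear parts, as functions of $g$, of a nearly optimal random subgradient.
\end{sketch}
The details are in Appendix \ref{app.saving}.

Theorem \ref{thm.saving} says little about $\delta$ itself when $\delta\ll n$. For that regime, define the \emph{effective sparsity}
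\begin{equation}\label{eq.sigma}
\sigma=\min\bigg\{\Big\|I-\sum_{i\in\cosupp}\omega_iu_i^T\Big\|_F^2+t^2\|b_\mu\|^2\ :\ t\ge0,\ \mu\in[-1,1]^{\cosupp},\ u_i\in\R^n,\ \|u_i\|\le\kappa t(1-|\mu_i|)\bigg\}.
\end{equation}
This is a second-order cone program in the variables $(t,t\mu,u)$. Taking $t=0$ gives $\sigma\le n$. Also $\sigma\ge1$, because $\langle x,\omega_i\rangle=0$ for $i\in\cosupp$.

\begin{thm}\label{thm.sparse}
For every $\Omega\in\R^{p\times n}$ and every $x$ with $\Omega x\ne0$,
\begin{align}
\frac\sigma L-1\ &\le\ \delta\ \le\ \frac4\pi\,\sigma\log\frac n\sigma+3\sigma,\label{eq.sparse}\\
0.42\,(n-\sigma)\ &\le\ n-\delta\ \le\ 1+L(n-\sigma).\label{eq.dense}
\end{align}
\end{thm}

\begin{sketch}
One would like to clip the coefficients $\langle u_i,g\rangle$, but $\Omega^T$ may amplify the clipping errors. The contraction principle allows us to add a little Gaussian noise and then whiten. If the noise is shaped by Lewis's change of basis, whitening controls the amplification.
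\end{sketch}
The details are in Appendix \ref{app.sparse}.

The tilt disappears if recovery is required with a margin. For $0<\gamma<1$, let $\Omega_\gamma$ be obtained from $\Omega$ by multiplying the rows in $\cosupp$ by $1-\gamma$. We say that $x$ is recovered \emph{with margin $\gamma$} if it is the unique solution of $\mathsf P_{\Omega_\gamma}$. In that case it is the unique solution of $\mathsf P_\Omega$, and every feasible $z$ satisfies
\[
f(z)-f(x)\ge\gamma\sum_{i\in\cosupp}|\langle\omega_i,z\rangle| .
\]
Let $\delta_\gamma,D_\gamma,\sigma_\gamma$ denote the quantities above for $\Omega_\gamma$.

\begin{thm}\label{thm.margin}
For every $\Omega$, every $x$ with $\Omega x\neq0$ and every $0<\gamma<1$, with $L_\gamma=\pi\log(4/\gamma)$,
\[
0.42\,D_\gamma\le n-\delta_\gamma\le1+L_\gamma D_{\gamma/2},
\qquad
\frac{\sigma_{\gamma/2}}{L_\gamma}-1\le\delta_\gamma\le\frac4\pi\sigma_\gamma\log\frac n{\sigma_\gamma}+3\sigma_\gamma .
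\]
\end{thm}
The proof is in Appendix \ref{app.margin}.

\begin{rem}
Consider any sequence of problems with $n\to\infty$ and bounded tilt. By Theorem \ref{thm.sparse}, $\delta/n\to0$ if and only if $\sigma/n\to0$, and $\delta/n\to1$ if and only if $\sigma/n\to1$. An estimate that loses a factor $\log n$ gives neither equivalence.
\end{rem}

\subsection{Discussion}
The first corollary makes precise how the argument of \cite{dha} is repaired. Given $\mu$, let $a_i$ run over the nonzero vectors among $(1-|\mu_i|)\omega_i$, $i\in\cosupp$. For an invertible contraction $T$, put
\[
\Gamma(T,\mu)=\frac{\frac2\pi\big(\sum_i\|Ta_i\|\big)^2}
{\|b_\mu\|^2+\frac2\pi\sum_{i,j}\langle Ta_i,Ta_j\rangle\arcsin\frac{\langle Ta_i,Ta_j\rangle}{\|Ta_i\|\|Ta_j\|}} .
\]
The bound (\ref{eq.dha}) is an estimate of $\Gamma(I,0)$ for the difference operator.

\begin{cor}\label{cor.arcsine}
If $\Omega x\ne0$ and $\Gamma=\sup_{T,\mu}\Gamma(T,\mu)$, then $\Gamma\le n-\delta\le1+(1+\pi/2)L\Gamma$.
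\end{cor}

For TV minimization, the subspaces in (\ref{eq.D}) can be replaced by sets of vertices.

\begin{cor}\label{cor.graph}
Let $\Omega$ have one row $w_i(e_j-e_k)$, with $w_i>0$, for each edge $i=\{j,k\}$ of a graph on $\{1,\dots,n\}$, and let $\Omega x\ne0$. Put
\[
F=\max_\mu\min_{\mathcal H\subseteq\{1,\dots,n\}}\bigg\{|\mathcal H|+\frac4{\pi\|b_\mu\|^2}\Big(\sum_{i\in\cosupp,\ i\not\subseteq\mathcal H}(1-|\mu_i|)w_i\Big)^2\bigg\}.
\]
Then $F/20\le n-\delta\le1+LF$.
\end{cor}
Both corollaries are proved in Appendix \ref{app.cor}.

\section{Examples}\label{sec.examples}
The following comparisons are analytic, and no simulation is used.

\subsection{One-dimensional TV}
Let $x$ have $s\ge1$ jumps, and let $\bar s=n-1-s\ge1$. Up to universal factors and an additive $1$, and with no condition on the tilt, the saving is
\[
\frac{\bar s^2}{\bar s+\|b_0\|^2}.
\]
Indeed, a vertex set $\mathcal H$ contains at most $|\mathcal H|$ edges of the path, so $\mu=0$ gives $F\ge\min\{\bar s/2,\ \bar s^2/(\pi\|b_0\|^2)\}$. For the other direction, note that $\|b_\mu-b_0\|\le2\sqrt{\bar s}$. If $\|b_0\|\ge4\sqrt{\bar s}$, then $\beta\le2$, and $\mathcal H=\emptyset$ gives $F\le16\bar s^2/(\pi\|b_0\|^2)$. Otherwise we use $n-\delta\le\dim\operatorname{span}\partial f(x)\le\bar s+1$.

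For adjacent jumps of alternating sign, $\|b_0\|^2=4s-2$, so (\ref{eq.dha}) has the right order. For a monotone signal, $\|b_0\|^2\le2\bar s+2$, and the saving is of order $\bar s$ rather than $\bar s^2/n$.

\subsection{TV on a star}
Let the rows be $\omega_j=e_j-e_n$ for $j<n$, and let $x=e_1$. The $q=n-2$ rows in $\cosupp$ have squared norm $2$ and pairwise inner product $1$. Hence $\Gamma(I,0)\le12/\pi$. The savings certified by \cite[Theorem 3]{krz} and by \cite[Theorem 2.5]{gkm} are at most
\[
\frac{\frac2\pi\big(\sum_{i\in\cosupp}\|\omega_i\|\big)^2}{\max_{\|z\|\le1}\|\Omega z\|_1^2}\le\frac4\pi
\qquad\text{and}\qquad
\frac{\big(\sum_{i\in\cosupp}\|\omega_i\|\big)^2}{\sum_{i,j\in\cosupp}\langle\omega_i,\omega_j\rangle^2/(\|\omega_i\|\|\omega_j\|)}\le4,
\]
respectively. Now let $P$ be the projection onto the span of these $q$ rows. In (\ref{eq.sigma}), take $u_j=Pe_j$, $\mu=0$ and $t=1/\kappa$. Then $\sum_j\omega_ju_j^T=P$, so $\sigma\le2+\pi$. Theorem \ref{thm.sparse} gives $\delta\le7\log n+16$.

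\subsection{Sharpness}
\emph{The constant $0.42$ cannot be raised above $1/2$.} Let $x=e_n$. Take the row $e_n$, together with rows in $e_n^\perp$ for which $\sum_i[-\omega_i,\omega_i]$ approximates the unit ball of $e_n^\perp$. Then $\beta=1$. In the limit the descent cone is a self-dual circular cone, so $\delta=n/2$. If $\dim E=k$, then $\kappa\sum_i\dist(\omega_i,E)$ tends to the Gaussian width of the projection of the ball onto $E^\perp$. This projection contains a unit ball of dimension at least $n-1-k$, so its squared width is at least $n-2-k$. Thus $D\ge n-2$ in the limit.

\emph{The constant $4/\pi$ is optimal.} Let $\Omega=\operatorname{diag}(\sqrt k,1,\dots,1)$ and $x=e_1$. Then $\beta=1$ and $\sigma\le1+\pi k/2$. By Lemma \ref{lem.scale} below,
\[
\delta\ge\min_{t\ge0}\{kt^2+(n-1)\chi(t)\}=(2+o(1))\,k\log(n/k)
\]
as $k\to\infty$ and $n/k\to\infty$.

\emph{The logarithms in $L$ and $L_\gamma$ are needed.} Let $n=q+2$ with $q\ge2$, and let $x=e_n$. Take the rows $\omega_j=e_j-e_{q+1}$ for $j\le q$, and the row $e_n+\sum_{j\le q}\omega_j$. Then
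\[
b_\mu=e_n+\sum_{j\le q}(1+\mu_j)\omega_j,\qquad\beta^2=1+q+q^2 .
\]
Since $\|b_\mu\|\ge\sum_j(1-|\mu_j|)$, the choice $E=\{0\}$ gives $D\le4/\pi$, and likewise $D_{\gamma/2}\le4/\pi$. Let $\gamma=1/q$, and let $J$ maximize $g_j$ over $j\le q$. The vector $z=e_n+\omega_J+q^{-1}\sum_{j\ne J}\omega_j$ is a subgradient for both $\Omega$ and $\Omega_\gamma$. It satisfies $\|z\|^2\le7$ and $\E\langle g,z\rangle=(1-1/q)\E\max_{j\le q}g_j$. Both savings are therefore at least $(\E\langle g,z\rangle)^2/7$, which is of order $\log q$.

\section{Conclusion}\label{sec.conclusion}
For an arbitrary analysis operator, the number of Gaussian measurements saved by $\mathsf P_\Omega$ is given by (\ref{eq.D}), up to an additive $1$ and a factor that depends only on the tilt, at most logarithmically. After recentering and contraction, the sign construction of \cite{dha} has the same order of accuracy. These results do not locate the transition exactly. The best constant in the lower bound of Theorem \ref{thm.saving} lies between $0.42$ and $1/2$, and we leave its value open.

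\appendices
\section{Proofs}
\subsection{Proof of Theorem \ref{thm.saving}}\label{app.saving}
\emph{Step 1: contraction.} The following lemma is proved in Appendix \ref{app.contract}.

\begin{lem}[Contraction principle]\label{lem.contract}
Let $\K\subset\R^n$ be compact and convex with $\K=-\K$. Then $G(T\K)\le G(\K)$ for every contraction $T$.
\end{lem}

Fix $\mu$ and write $b=b_\mu$. Let $a_i$ run over the nonzero vectors among $(1-|\mu_i|)\omega_i$, $i\in\cosupp$. If there are none, then $D(\mu)=0$, so assume there is at least one. The set $\Z=\sum_i[-a_i,a_i]$ is symmetric, and $b+\Z\subseteq\partial f(x)$. The vector $P_{t\Z}g$ is odd in $g$, so it has mean zero. Using $tb+P_{t\Z}g$ in the definition of $G(t\,\partial f(x))$, and then Lemma \ref{lem.contract}, we get
\begin{equation}\label{eq.key}
n-\delta\ \ge\ G(t\Z)-t^2\|b\|^2\ \ge\ G(tT\Z)-t^2\|b\|^2
\end{equation}
for every $t\ge0$ and every contraction $T$.

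\emph{Step 2: choice of the contraction.} Let $T$ minimize
\begin{equation}\label{eq.lewis}
\frac{\kappa^2}{2\|b\|^2}\Big(\sum_i\|Ta_i\|\Big)^2-\log|\det T|
\end{equation}
over invertible contractions. A minimizer exists because the objective tends to infinity as $\det T\to0$. Replacing $T$ by $(T^TT)^{1/2}$, we may assume that it is symmetric and positive definite. Put
\[
\lambda=\frac{\kappa^2}{\|b\|^2}\sum_i\|Ta_i\|,\quad
c_i=\lambda\|Ta_i\|,\quad
\theta_i=\frac{Ta_i}{\|Ta_i\|},\quad
M=\sum_ic_i\theta_i\theta_i^T,\quad
d=\sum_ic_i .
\]
Then $\tr M=d$ and
\begin{equation}\label{eq.lambda}
\lambda^2\|b\|^2=\kappa^2d .
\end{equation}

For a unit vector $e$, replace $T$ by $(I-\varepsilon ee^T)T$. The derivative of (\ref{eq.lewis}) at $\varepsilon=0$ is $1-e^TMe$. Small positive $\varepsilon$ is always admissible, so $M\preceq I$. The matrix with columns $\sqrt{c_i}\theta_i$ therefore has norm at most $1$, which means that
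\begin{equation}\label{eq.bessel}
\Big\|\sum_ic_ir_i\theta_i\Big\|^2\le\sum_ic_ir_i^2\qquad\text{for all real }r_i .
\end{equation}

Let $E$ be the span of the eigenvectors of $T$ with eigenvalue below $1$. Put $k=\dim E$ and $Q=P_{E^\perp}$. If $e\in E$, the perturbation acts only on $E$, where $T$ has norm below $1$. So small negative $\varepsilon$ is also admissible, and $e^TMe=1$. It follows that $\tr(QM)=d-k$. Since $QT=Q$, the Cauchy--Schwarz inequality gives
\[
\lambda\sum_i\dist(a_i,E)=\sum_ic_i\|Q\theta_i\|\le\sqrt{d\,\tr(QM)}=\sqrt{d(d-k)} .
\]
Together with (\ref{eq.lambda}), this yields
\begin{equation}\label{eq.Dd}
D(\mu)\le k+\frac{\kappa^2d(d-k)}{\lambda^2\|b\|^2}=d .
\end{equation}

\emph{Step 3: the lower bound.} The vector $\sum_ic_i\clip_\tau(\langle\theta_i,g\rangle)\theta_i$ lies in $\lambda\tau T\Z$. By (\ref{eq.bessel}),
\[
G(\lambda\tau T\Z)\ge d\,\E\big[2g_1\clip_\tau(g_1)-\clip_\tau(g_1)^2\big]=d\,(1-\chi(\tau)).
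\]
Now (\ref{eq.key}) with $t=\lambda\tau$, and (\ref{eq.lambda}), give
\[
n-\delta\ge d\,\big(1-\chi(\tau)-\kappa^2\tau^2\big).
\]
At $\tau=0.6$ we have $\chi(\tau)<0.347$ and $\kappa^2\tau^2<0.230$. Hence $n-\delta\ge0.42\,d\ge0.42\,D(\mu)$ for every $\mu$.

\emph{Step 4: linearization.} For the converse we need two lemmas, proved in Appendices \ref{app.scale} and \ref{app.level}. Versions of the first, with other error terms or extra hypotheses, appear in \cite{almt,fm,zxcl}. The second is a Gaussian form of the standard level-one inequality \cite{odonnell}.

\begin{lem}\label{lem.scale}
There is $t\ge0$ with $\E\dist^2(g,t\,\partial f(x))\le\delta+1$.
\end{lem}

\begin{lem}\label{lem.level}
Let $z=z(g)$ be measurable with values in $[-1,1]$, and let $\rho=1-|\E z|$. Then $\|\E[zg]\|\le\min\{\kappa,\psi(\rho)\}$, where $\psi(\rho)=\rho\sqrt{2\log(2/\rho)}$ and $\psi(0)=0$.
\end{lem}

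Take $t$ from Lemma \ref{lem.scale}. Write the projection of $g$ onto $t\,\partial f(x)$ as $tb_{z(g)}$, choosing $z(g)\in[-1,1]^{\cosupp}$ of least norm so that it is measurable. Set
\[
\mu=\E z,\qquad u_i=t\,\E[z_ig],\qquad W=\sum_{i\in\cosupp}\omega_iu_i^T,\qquad B=t^2\|b_\mu\|^2 .
\]
Apply Bessel's inequality for the orthonormal functions $1,g_1,\dots,g_n$ to each coordinate of $g-tb_{z(g)}$. This gives
\begin{equation}\label{eq.linear}
\delta+1\ge\|I-W\|_F^2+B .
\end{equation}
We claim that there are $t'$ and $\mu'$ such that
\begin{equation}\label{eq.claim}
(t',\mu',u)\text{ is feasible in (\ref{eq.sigma})}\qquad\text{and}\qquad t'^2\|b_{\mu'}\|^2\le LB .
\end{equation}
By Lemma \ref{lem.level}, $\|u_i\|\le\kappa t$. So $(t,0,u)$ is feasible, and $t^2\|b_0\|^2\le\beta^2B$. This proves the claim when $L=\beta^2$.

For the other value of $L$, let $\varepsilon=1/\beta$. The function $\psi$ is increasing on $[0,1]$. Considering $\rho\ge\varepsilon$ and $\rho<\varepsilon$ separately, we get $\psi(\rho)\le(\rho+\varepsilon)\sqrt{2\log(2\beta)}$. Take
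\[
\mu'=\frac\mu{1+\varepsilon},\qquad t'=t(1+\varepsilon)\sqrt{\pi\log(2\beta)} .
\]
Then
\[
\kappa t'(1-|\mu_i'|)=t(1-|\mu_i|+\varepsilon)\sqrt{2\log(2\beta)}\ge\|u_i\| .
\]
Moreover, $(1+\varepsilon)b_{\mu'}=b_\mu+\varepsilon b_0$ has norm at most $2\|b_\mu\|$. Hence $t'^2\|b_{\mu'}\|^2\le4\pi\log(2\beta)B$, and (\ref{eq.claim}) holds.

From (\ref{eq.linear}), (\ref{eq.claim}) and $L\ge1$,
\begin{equation}\label{eq.conv1}
\sigma\le L(\delta+1).
\end{equation}
The point $(t'/L,\mu',u/L)$ is also feasible. Therefore
\begin{equation}\label{eq.conv2}
n-\sigma\ge\frac{2\tr W}L-\frac{\|W\|_F^2}{L^2}-\frac BL
\ge\frac{2\tr W-\|W\|_F^2-B}L\ge\frac{n-\delta-1}L .
\end{equation}

\emph{Step 5: comparison of $\sigma$ and $D$.} Let $(t,\mu,u)$ now be optimal in (\ref{eq.sigma}), and let $W=\sum_i\omega_iu_i^T$. For any subspace $E$, with $P=P_E$ and $Q=I-P$,
\begin{align*}
n-\sigma&\le\big(2\tr(PW)-\|PW\|_F^2\big)+2\tr(QW)-t^2\|b_\mu\|^2\\
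&\le\dim E+2\kappa t\sum_{i\in\cosupp}(1-|\mu_i|)\dist(\omega_i,E)-t^2\|b_\mu\|^2 .
\end{align*}
Maximizing the last expression over $t$ and then minimizing over $E$ gives
\begin{equation}\label{eq.sigmaD}
n-\sigma\le D(\mu)\le D .
\end{equation}
With (\ref{eq.conv2}), this proves $n-\delta\le1+LD$. \qed

\subsection{Proof of Theorem \ref{thm.sparse}}\label{app.sparse}
The two inequalities in (\ref{eq.dense}) follow from Theorem \ref{thm.saving}, (\ref{eq.sigmaD}) and (\ref{eq.conv2}). The lower bound in (\ref{eq.sparse}) is (\ref{eq.conv1}). It remains to prove the upper bound in (\ref{eq.sparse}), which is trivial if $\sigma=n$.

Let $\sigma<n$, and let $(t,\mu,u)$ be optimal in (\ref{eq.sigma}). Then $W=\sum_i\omega_iu_i^T\ne0$, so $t>0$. Define $a_i$ and $\Z$ as in Step 1, and put $v_i=\kappa ta_i$. By the constraints,
\[
W=\sum_iv_i\tilde u_i^T\quad\text{for some vectors with }\|\tilde u_i\|\le1 .
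\]
Write $\sigma=R+B$, with $R=\|I-W\|_F^2$ and $B=t^2\|b_\mu\|^2$.

Let $V$ be the span of the $v_i$. Following Lewis \cite{lewis}, minimize $\sum_i\|Uv_i\|-\log|\det U|$ over invertible linear maps $U$ of $V$. A minimizer exists because the first term is a norm of $U$. Put $c_i=\|Uv_i\|$, $\theta_i=Uv_i/c_i$ and $H=U^{-1}P_V$. The perturbation of Step 2, now with both signs admissible, gives $\sum_ic_i\theta_i\theta_i^T=P_V$. Consequently (\ref{eq.bessel}) holds, and
\[
\sum_ic_i\le n,\qquad v_i=c_iH\theta_i,\qquad\sum_iv_i\theta_i^T=H .
\]

Let $\tau=\sqrt{2\log(en/\sigma)}\ge\sqrt2$ and $\ell=\sqrt{1+\tau^2}$. With $g'$ an independent copy of $g$, define
\[
T=(I+\tau^{-2}HH^T)^{-1/2},\qquad\xi=g+\tau^{-1}Hg' .
\]
The matrix $T$ is a contraction. The block matrix $T[\,I\ \ \tau^{-1}H\,]$ has orthonormal rows, so $T\xi$ is standard Gaussian. Also,
\[
\xi=(I-W)g+\sum_i\zeta_iv_i,\qquad\zeta_i=\langle\tilde u_i,g\rangle+\tau^{-1}\langle\theta_i,g'\rangle .
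\]
Each $\zeta_i$ is a centered Gaussian variable of variance at most $\ell^2/\tau^2$. Hence $r_i=\zeta_i-\clip_\ell(\zeta_i)$ satisfies $\E r_i^2\le(\ell^2/\tau^2)\chi(\tau)$. Since $\sum_i\clip_\ell(\zeta_i)v_i\in\ell\kappa t\Z$,
\[
\dist^2(T\xi,\ell\kappa tT\Z)
\le\Big\|T\Big((I-W)g+H\sum_ic_ir_i\theta_i\Big)\Big\|^2
\le\|(I-W)g\|^2+\tau^2\sum_ic_ir_i^2 .
\]
The last step uses the fact that the block matrix has norm $1$, and then (\ref{eq.bessel}). Take expectations and apply (\ref{eq.key}) at the scale $\ell\kappa t$. We obtain
\[
\delta\le R+\kappa^2\ell^2B+n\ell^2\chi(\tau).
\]
Since $\kappa^2\ell^2\ge6/\pi>1$, the first two terms add up to at most
\[
\kappa^2\ell^2\sigma=\frac4\pi\sigma\log\frac n\sigma+\frac6\pi\sigma .
\]
For the third term, $\chi(\tau)\le2\varphi(\tau)\int_0^\infty r^2e^{-\tau r}\,dr=4\varphi(\tau)/\tau^3$. As $\tau\ge\sqrt2$,
\[
n\ell^2\chi(\tau)\le\frac{4(1+\tau^2)}{\sqrt{2\pi}\,\tau^3}\cdot\frac\sigma e\le\sigma .
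\]
Finally, $6/\pi+1<3$. \qed

\subsection{Proof of Theorem \ref{thm.margin}}\label{app.margin}
The bounds involving $D_\gamma$ and $\sigma_\gamma$ are Theorems \ref{thm.saving} and \ref{thm.sparse} for $\Omega_\gamma$. For the other two, let $\omega_i$ and $b_\mu$ refer to $\Omega_{\gamma/2}$. Since $1-\gamma\le(1-\gamma/2)^2$, every subgradient for $\Omega_\gamma$ has the form $b_z$ with $\|z\|_\infty\le1-\gamma/2$.

Apply Lemma \ref{lem.scale} to $\Omega_\gamma$, and define $\mu,u,W,B$ as in Step 4 from a representation of this form. Then (\ref{eq.linear}) holds with $\delta_\gamma$ in place of $\delta$, and $1-|\mu_i|\ge\gamma/2$. Lemma \ref{lem.level} gives
\[
\|u_i\|\le\kappa t\sqrt{L_\gamma}\,(1-|\mu_i|).
\]
So (\ref{eq.claim}) holds for $\Omega_{\gamma/2}$, with $t'=t\sqrt{L_\gamma}$, $\mu'=\mu$ and $L_\gamma$ in place of $L$. The derivations of (\ref{eq.conv1}), (\ref{eq.conv2}) and (\ref{eq.sigmaD}) now give both bounds. \qed

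\subsection{Proofs of the corollaries}\label{app.cor}
For Corollary \ref{cor.arcsine}, let $z=\sum_i\sgn(\langle Ta_i,g\rangle)Ta_i\in T\Z$. Then $\E\langle g,z\rangle=\kappa\sum_i\|Ta_i\|$. The arcsine law \cite[Lemma 1]{dha} states that $\E[\sgn\langle\theta,g\rangle\sgn\langle\theta',g\rangle]=\frac2\pi\arcsin\langle\theta,\theta'\rangle$ for unit vectors $\theta,\theta'$. So the denominator of $\Gamma(T,\mu)$ is $\|b\|^2+\E\|z\|^2$. Using $tz$ in (\ref{eq.key}) and optimizing over $t$ gives $n-\delta\ge\Gamma(T,\mu)$.

For the contraction of Step 2, the numerator of $\Gamma(T,\mu)$ equals $d\|b\|^2$. By (\ref{eq.bessel}) and (\ref{eq.lambda}), $\|z\|^2\le d/\lambda^2=\frac\pi2\|b\|^2$. Hence $D(\mu)\le d\le(1+\pi/2)\Gamma$ by (\ref{eq.Dd}), and Theorem \ref{thm.saving} completes the proof.

For Corollary \ref{cor.graph}, it suffices to show $F/8\le D\le F$. The upper bound follows by taking $E=\operatorname{span}\{e_j:j\in\mathcal H\}$. Conversely, given $E$, let $P=P_E$ and $\mathcal H=\{j:P_{jj}>1/8\}$. Then $|\mathcal H|\le8\dim E$. If $j\notin\mathcal H$ and $k\ne j$, then $|P_{jk}|\le\sqrt{P_{jj}}$ gives
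\[
\dist(e_j-e_k,E)\ge\langle e_j,(I-P)(e_j-e_k)\rangle=1-P_{jj}+P_{jk}\ge1-\tfrac18-\tfrac1{\sqrt8}>\tfrac12 .
\]
So each of the two terms in (\ref{eq.D}) is at least one eighth of the corresponding term in $F$. \qed

\subsection{Proof of Lemma \ref{lem.contract}}\label{app.contract}
The functional $G$ is invariant under orthogonal maps. By the singular value decomposition, it is enough to contract one coordinate at a time. Let $T_\lambda=\operatorname{diag}(\lambda,1,\dots,1)$. We show that the continuous function $\lambda\mapsto G(T_\lambda\K)$ is nondecreasing on $[0,\infty)$. For this it suffices that its lower right Dini derivative is nonnegative at every $\lambda>0$. The set $T_\lambda\K$ satisfies the same hypotheses as $\K$, so we need only consider $\lambda=1$.

Let $z=P_\K g$. Using $T_\lambda z$ in the definition of $G(T_\lambda\K)$ gives
\[
G(T_\lambda\K)-G(\K)\ge2(\lambda-1)\E[g_1z_1]-(\lambda^2-1)\E z_1^2 .
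\]
The derivative in question is therefore at least $2(\E[g_1z_1]-\E z_1^2)$.

The map $P_\K$ is $1$-Lipschitz, and it is the gradient of the convex function $g\mapsto\max_{w\in\K}\{\langle g,w\rangle-\|w\|^2/2\}$. So almost everywhere its Jacobian $J$ exists, is symmetric, and satisfies $0\preceq J\preceq I$. Since $\K=-\K$, we have $\E z_1=0$. The Gaussian Poincar\'e inequality $\operatorname{Var}h(g)\le\E\|\nabla h(g)\|^2$, valid for Lipschitz $h$ \cite{ledoux}, and Gaussian integration by parts give
\[
\E z_1^2\le\E(J^2)_{11}\le\E J_{11}=\E[g_1z_1].
\]
Hence the derivative is nonnegative. \qed

\subsection{Proof of Lemma \ref{lem.scale}}\label{app.scale}
Let $\K=\partial f(x)$ and $\mathcal C=\bigcup_{t\ge0}t\K$. The function $\hat t(g)=\langle x,P_{\mathcal C}g\rangle/f(x)$ is continuous and nonnegative, and $P_{\mathcal C}g\in\hat t(g)\K$. Let $t$ be a median of $\hat t(g)$, and set
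\[
h(g)=\dist^2(g,t\K)-\dist^2(g,\mathcal C).
\]
This function is continuously differentiable. Since $t\K\subseteq\mathcal C$, the projection inequality for $\mathcal C$ gives
\[
h(g)\ge\|P_{t\K}g-P_{\mathcal C}g\|^2=\tfrac14\|\nabla h(g)\|^2 .
\]
Thus $\sqrt{h+\varepsilon}$ is $1$-Lipschitz for every $\varepsilon>0$, and so is $\sqrt h$.

The function $h$ vanishes where $\hat t=t$, and any segment on which $\hat t-t$ changes sign contains such a point. Hence $r=\sgn(\hat t-t)\sqrt h$ is $1$-Lipschitz, $r^2=h$, and $0$ is a median of $r(g)$. By Gaussian isoperimetry \cite{ledoux}, a $1$-Lipschitz function with median $0$ satisfies $\mathbb P(|r(g)|>u)\le\mathbb P(|g_1|>u)$ for all $u>0$. Therefore $\E h(g)\le1$. \qed

\subsection{Proof of Lemma \ref{lem.level}}\label{app.level}
For a unit vector $\theta$, we have $\E[z\langle\theta,g\rangle]\le\E|g_1|=\kappa$. For the second bound, replace $z$ by $-z$ if necessary so that $\E z\le0$. The case $\rho=0$ is trivial. Otherwise $w=(1+z)/\rho$ is a probability density with respect to Gaussian measure, and $w\le2/\rho$. By Jensen's inequality, for $\lambda>0$,
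\[
\exp\big(\lambda\E[w\langle\theta,g\rangle]\big)\le\E\big[we^{\lambda\langle\theta,g\rangle}\big]\le\frac2\rho\,e^{\lambda^2/2}.
\]
Take $\lambda=\sqrt{2\log(2/\rho)}$ and use $\E[zg]=\rho\,\E[wg]$. \qed

\end{document}
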